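# Committees of Linear Inequalities in $\mathbb R^n$: Attainable Majorities and the Limits of the Five-Inequality Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(q,t)$-committee of a system of strict linear inequalities consists of $q$ points such that each inequality is violated by at most $t$ of them. Kobylkin showed that, on the plane, the existence of a $(3,1)$-committee is decided by subsystems of five inequalities. We determine how far this criterion extends for homogeneous systems in $\mathbb R^n$. For $q>2t$, a criterion of this kind exists if and only if $q>nt$, and the exact size of the subsystems to be tested is $n+1+2\lfloor t/(q-nt)\rfloor$. For $n\ge3$, the least ratio $t/q$ attainable for a homogeneous system takes precisely the values $k/(kn+1)$, $k=0,1,2,\dots$, and all rational values in $[1/n,1/2]$. For systems with arbitrary constant terms, the exact size for $(n+1,1)$-committees is $2n+1$. We also construct systems in $\mathbb R^3$ for which a majority above two thirds is attainable, but only with exponentially many members.

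## 1. INTRODUCTION

We ask how large a majority can be secured for every inequality of a finite, possibly inconsistent, system

$$(c_j,x)>b_j,\qquad j\in J,\quad c_j,x\in\mathbb R^n,\quad c_j\ne0,\quad n\ge2. \tag{1}$$

Inequalities are identified with their indices. The system is *homogeneous* if all $b_j=0$. Separating two finite subsets of $\mathbb R^{n-1}$ by a vote of affine functions leads to a homogeneous system in $\mathbb R^n$.

**Definition 1.** Let $q\ge1$ and $t\ge0$ be integers. A *$(q,t)$-committee* of (1) is a collection of $q$ points, repetitions allowed, such that each inequality is violated by at most $t$ of them. The *dissent* $\delta(J)$ is the minimum of $t/q$ over all such committees.

Ordinary committees [2, 3] correspond to $q>2t$, and $p$-committees [6] to $t<(1-p)q$. The dissent is the value of a linear program in the weights of consistent subsystems, so it is attained and rational. It vanishes exactly for consistent systems. Two distant opposite points in a generic direction show that $\delta\le1/2$.

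**Definition 2.** Let $H(n,q,t)$ be the least number $h$ such that a system (1) has a $(q,t)$-committee whenever all its subsystems of at most $h$ inequalities have one. If there is no such number, put $H=\infty$. Define $H_0(n,q,t)$ in the same way for homogeneous systems.

Kobylkin [1, Theorem 4.1] considered inconsistent plane systems that have a committee. He proved that three members suffice exactly when every five inequalities include four consistent ones. Thus $H(2,3,1)=5$. The proof uses *marked* maximal consistent subsystems, which force members of the committee.

**Problem.** For which dimensions and majorities is there such a criterion, and how many inequalities must it test?

For homogeneous systems we solve this problem completely. The solution rests on a description of the possible dissents, which form a discrete series followed by all rationals of an interval.

**Theorem 1.** *For $n\ge3$, the set of dissents of homogeneous systems in $\mathbb R^n$ is*

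$$\Big\{0,\ \frac1{n+1},\ \frac2{2n+1},\ \frac3{3n+1},\ \dots\Big\}\ \cup\ \Big(\mathbb Q\cap\Big[\frac1n,\frac12\Big]\Big).$$

**Theorem 2.** *Let $n\ge2$ and $q>2t$. Then*

$$H_0(n,q,t)=\begin{cases}n+1+2\left\lfloor \dfrac{t}{q-nt}\right\rfloor, & q>nt,\\[2mm] \infty, & q\le nt.\end{cases}$$

**Theorem 3.** *Let $n\ge2$. For systems with arbitrary constant terms,*

$$H(n,q,t)=\begin{cases}n+1, & q>(n+1)t,\\ 2n+1, & (n+\tfrac12)t<q\le(n+1)t,\\ \infty, & 2t<q\le nt.\end{cases}$$

Hence the number five in [1] is the common plane value of two different quantities, $H_0(n,n+1,1)=n+3$ and $H(n,n+1,1)=2n+1$. Theorem 3 covers all $q\ge3$ when $t=1$. It leaves out the range $nt<q\le(n+\frac12)t$.

A homogeneous system of $m$ inequalities that has an ordinary committee has one with at most $m$ members [2, 3]. Nothing similar holds for a two-thirds majority.

**Theorem 4.** *For each $l\ge0$ there is a homogeneous system of $6l+4$ inequalities in $\mathbb R^3$ whose smallest committee with $q>3t$ has exactly $6\cdot4^l-2$ members.*

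For $n=2$, the discrete series and Theorem 2 follow from Mazurov's description of homogeneous plane systems [2]. That description parallels Perles's classification of Gale diagrams by odd polygons [8, §6.3]. Khachai gave a general existence criterion in terms of the family of maximal consistent subsystems [4], and necessary conditions in terms of large subsystems [5]. Neither bounds the size of the subsystems to be tested.

The closest result known to us in higher dimensions is the Bijection Lemma of Magazinov and Pór on half-space depth [10, Lemma 9]. In our terms, it matches up any two minimal inconsistent subsystems of a homogeneous system when each inequality is violated with probability below $3/(3n+2)$. This expresses rigidity near the value $1/(n+1)$, but does not reach the next value $2/(2n+1)$.

Our main step is to show that, in a homogeneous system with $0<\delta<1/n$, *every* maximal consistent subsystem is marked.

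## 2. REPRESENTATION OF A SYSTEM BY A SIMPLE POLYTOPE

### Circuits

An *MCS* is a consistent subsystem that is maximal by inclusion. Each member of a committee can be replaced by a solution of an MCS without creating violations. We write $U+j$ and $U-j$ for adding and deleting an inequality.

A system is *$n$-consistent* if any $n$ or fewer of its inequalities have a common solution. This holds when $\delta<1/n$, since $n$ inequalities are violated by at most $nt<q$ members altogether. A *circuit* of an $n$-consistent system is an inconsistent subsystem of $n+1$ inequalities. By Helly's theorem, every inconsistent subsystem contains a circuit. An inequality $j\in U$ is *removable in $U$* if $U-j$ is inconsistent.

**Proposition 2.1.** *Let $U$ be homogeneous, inconsistent and $n$-consistent, and put $D=|U|-n-1$.*

(a) *If $C$ is a circuit and $j\notin C$, then $C+j$ contains exactly one other circuit. We call the passage to it an exchange.*

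(b) *Any two circuits are connected by a sequence of exchanges.*

(c) *If $D\ge1$, at least $D+1$ inequalities are removable in $U$, and the nonremovable ones form a consistent subsystem.*

(d) *If $\delta(U)<1/n$, at most $2D+1$ inequalities are removable in $U$.*

**Proof.** As in Gleeson and Ryan [7], consider the polytope

$$P(U)=\Big\{y\in\mathbb R^U:\ y\ge0,\ \sum y_jc_j=0,\ \sum y_j=1\Big\}.$$

By Gordan's theorem, a subsystem is inconsistent exactly when it contains the support of a point of $P(U)$. All supports therefore have at least $n+1$ elements, and all vertices are nondegenerate. So $P(U)$ is a simple polytope of dimension $D$. Its vertices correspond to circuits, its edges to exchanges, and its facets to removable inequalities.

Now (a) says that a segment has two ends, and (b) that the graph of a polytope is connected. Assertion (c) says that a polytope of dimension $D\ge1$ has at least $D+1$ facets and that no point lies on all of them.

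For (d), let $f$ inequalities be removable. Every point violates a nonremovable inequality or at least two removable ones. For a committee with $q>nt$, this gives $nt<q\le t(|U|-f+f/2)$. Hence $f<2D+2$. ∎

The proof also shows that the vectors $c_j$ of a circuit have a strictly positive linear dependence, and that any $n$ of them span $\mathbb R^n$.

### Raising the dimension

Adding an unknown that occurs in no inequality changes nothing. We also use the *suspension* $J^+$ of a homogeneous system $J$. This is the following system in $\mathbb R^{n+1}$:

$$(c_j,x)>z\quad(j\in J),\qquad z>0.$$

**Proposition 2.2.** *The system $J^+$ has a $(q+t,t)$-committee if and only if $J$ has a $(q,t)$-committee. In particular, $1/\delta(J^+)=1/\delta(J)+1$ for inconsistent $J$. Every subsystem of $J^+$ is consistent or is the suspension of a subsystem of $J$.*

**Proof.** The point $(0,-1)$ satisfies everything except $z>0$, which gives the last assertion. Given a committee of $J$, supply its members with a small $z>0$ and add $t$ copies of $(0,-1)$. Conversely, take $q$ members with $z>0$ and discard the coordinate $z$. ∎

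**Example 1.** Let $k\ge0$, and let the vectors $c_j$, $j\in\mathbb Z_{2k+3}$, be the vertices of a regular plane polygon centered at $0$. The MCSs of the homogeneous system are the complements of the sets of $k+1$ consecutive indices. One solution of each MCS gives a $(2k+3,k+1)$-committee, and averaging shows that $\delta=(k+1)/(2k+3)$.

If inequality $0$ is deleted, we may drop the two members that violate $\{1,\dots,k+1\}$ and $\{k+2,\dots,2k+2\}$. A $(2k+1,k)$-committee remains.

After $n-2$ suspensions we obtain $n+2k+1$ inequalities in $\mathbb R^n$ with dissent $(k+1)/((k+1)n+1)$. Every proper subsystem has a $(kn+1,k)$-committee.

## 3. MARKED MCSs AND THE WORD OF A SYSTEM

### Every MCS is marked

**Definition 3.1.** An MCS $T$ is *marked* if it contains a set $S$ of $n$ inequalities such that $S+j$ is inconsistent for every $j\notin T$. We call $S$ a *determining set* of $T$.

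For $n=2$, this is the property in [1, Proposition 2.1]. The definition in [1] has a further condition on solutions near the vertex of $S$, which we do not need.

**Theorem 3.1.** *In a homogeneous system with $0<\delta<1/n$, every MCS is marked.*

**Proof.** Take a counterexample $J$ with the fewest inequalities, and an unmarked MCS $T$. Put $V=J\setminus T$ and $l=|V|$. Each $T+v$ with $v\in V$ contains a circuit through $v$, so $l\ge2$. Minimality has two consequences.

(i) For each $v\in V$ there is an $n$-element set $S_v\subset T$ such that $S_v+w$ is a circuit for all $w\in V-v$. Indeed, $T$ is an MCS of $J-v$.

(ii) There is no proper subset $T'$ of $T$ such that $T'+v$ is inconsistent for all $v\in V$. Otherwise $T'$ would be a marked MCS of $T'\cup V$, and its determining set would serve for $T$.

By (ii), $S_v\cup S_w=T$ whenever $v\ne w$. Thus the sets $R_v=T\setminus S_v$ are pairwise disjoint. Their common size $g=|T|-n$ is positive, since $T$ is unmarked. Fix distinct $v,w\in V$ and put $U=T+v+w$. By Proposition 2.1(d), at most $2g+3$ inequalities are removable in $U$. Among them are $v$ and $w$.

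Suppose that $l=2$. By Proposition 2.1(c), each of $T+v$ and $T+w$ has at least $g+1$ removable inequalities, all lying in $T$. By (ii), these two sets are disjoint. So $U$ has at least $2g+4$ removable inequalities, a contradiction.

Suppose that $l\ge3$. For each $u\in V$, at least one of $S_u+v$ and $S_u+w$ is a circuit, so all elements of $R_u$ are removable in $U$. Hence $2+lg\le2g+3$, which forces $l=3$ and $g=1$. Write $V=\{u,v,w\}$, and let $r_u,r_v,r_w$ be the elements of $R_u,R_v,R_w$.

The $n+1$ vectors $c_r$, $r\in T$, span $\mathbb R^n$. So they have only one linear dependence $\sum\lambda_rc_r=0$, up to a factor. The vector $-c_u$ is a strictly positive combination of the vectors of $T-r_v$, and also of those of $T-r_w$. Subtracting the two expressions gives $\lambda_{r_v}\lambda_{r_w}<0$. In the same way $\lambda_{r_u}\lambda_{r_v}<0$ and $\lambda_{r_u}\lambda_{r_w}<0$. Three numbers cannot have pairwise opposite signs. ∎

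### The word of a system

Let $J$ be homogeneous and $n$-consistent. Consider a partition $J=S\cup A\cup B$, where $S=\{s_1,\dots,s_n\}$ and $A\neq\varnothing$, with the following properties.

**(W1)** $S\cup B$ is consistent, and $S+a$ is a circuit for each $a\in A$.

**(W2)** Every MCS of $J$ omits at most one element of $S$.

For $a\in A$ and $b\in B$, Proposition 2.1(a) and (W1) give a unique index $i=i(a,b)$ such that $S-s_i+a+b$ is a circuit.

**Lemma 3.1.** *Assume* (W1) *and* (W2), *and fix $i$. A subsystem is consistent if it contains neither $s_i$ nor a pair $a,b$ with $i(a,b)=i$.*

**Proof.** Otherwise there is an inclusion-minimal set $L\subset A\cup B$ without such a pair for which $U=(S-s_i)\cup L$ is inconsistent. By $n$-consistency $|L|\ge2$, and by (W1) $L$ meets $A$.

Let $|L|=2$. If $L\subset A$, then $S\cup L$ contains three circuits, contrary to Proposition 2.1(a). Otherwise $L$ is a pair with $i(a,b)=i$, which was excluded.

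Let $|L|\ge3$. By minimality, all inequalities removable in $U$ lie in $S$. By Proposition 2.1(c), the nonremovable ones extend to an MCS $T'$ of $U$. It omits only removable inequalities, and hence at least two of them. An MCS of $J$ containing $T'$ omits the same two, contrary to (W2). ∎

**Lemma 3.2.** *Assume* (W1) *and* (W2), *and let $J$ have a $(q,t)$-committee with $d=q-nt>0$. Then there are nonnegative numbers $p_j(a)$ and $p_j(b)$, $1\le j\le n$, such that for all $a\in A$ and $b\in B$,*

$$d+\sum_jp_j(a)\le t,\qquad \sum_jp_j(b)\le t,\qquad p_i(a)+p_i(b)\ge t\ \text{ for } i=i(a,b). \tag{2}$$

**Proof.** Let all members solve MCSs, and let $K_j$ consist of the members violating $s_j$. These groups are disjoint by (W2). The remaining $d+\sum_j(t-|K_j|)$ members satisfy $S$, and so violate every $a\in A$.

Let $p_j(b)$ be the number of members of $K_j$ violating $b$. Let $p_j(a)$ be $t-|K_j|$ plus the number of members of $K_j$ violating $a$. The first two inequalities follow. For $i=i(a,b)$, each member of $K_i$ satisfies $S-s_i$, and therefore violates $a$ or $b$. This gives the third. ∎

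**Definition 3.2.** A *word* of $J$ consists of a partition satisfying (W1) and (W2), a linear order on $A\cup B$, and a coloring of $A\cup B$ by $1,\dots,n$, such that

**(W3)** $i(a,b)$ is always the color of the earlier of $a$ and $b$.

The elements of $A$ and $B$ are called *letters* of types $A$ and $B$.

**Theorem 3.2.** *Every homogeneous system with $0<\delta<1/n$ has a word.*

**Proof.** Take a $(q,t)$-committee with $d=q-nt>0$ whose members solve MCSs. Let $\mu(T)$ members solve the MCS $T$. By Theorem 3.1, $T$ has a determining set $S$, and a member solves $T$ exactly when it satisfies $S$. If a member $x$ violates $v(x)$ inequalities of $S$, then $\sum_xv(x)\le nt$. Consequently,

$$\mu(T)\ge d+\sum_x\max\{v(x)-1,0\}.$$

Choose $T$ with the least $\mu(T)$. If an MCS $T'$ omitted two elements of $S$, we would have $\mu(T)\ge d+\mu(T')$, which is impossible. So (W1) and (W2) hold with $A=J\setminus T$ and $B=T\setminus S$.

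We build the order from left to right. Suppose that the sets $A'$ and $B'$ of letters not yet placed are both nonempty. Let $M$ be the largest of the numbers $p_{i(a,b)}(a)$ and $p_{i(a,b)}(b)$ over $(a,b)\in A'\times B'$. Let it be attained as $p_i(x)$, where we take $x\in A'$ if possible.

Suppose that $x$ and some remaining letter $x'$ of the other type have index $j\ne i$. Then $p_j(x)\ge t-p_j(x')\ge t-M$, so $p_i(x)+p_j(x)\ge t$. For $x\in A'$ this contradicts (2). For $x\in B'$, our choice gives $p_j(x')<M$, so the sum exceeds $t$, again contradicting (2).

We can therefore place $x$ next and give it color $i$. Once one type is exhausted, the remaining letters are ordered and colored arbitrarily. ∎

## 4. ALGORITHM FOR CONSTRUCTING AN OPTIMAL COMMITTEE

Let $J$ be homogeneous and $n$-consistent, with a given word.

**Step 1. Computing the index.** Start with counters $\alpha=\beta=0\in\mathbb Z^n$ and read the letters in order. For a letter $x$ of color $i$, do the following.

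- If $x\in A$, record $r(x)=\alpha$ and $w(x)=1+\sum_j\alpha_j$. Then set $\beta_i:=1+\sum_{j\ne i}\alpha_j$.
- If $x\in B$, record $r(x)=\beta$ and $w(x)=\sum_j\beta_j$. Then set $\alpha_i:=\sum_{j\ne i}\beta_j$.

By induction, no counter ever decreases. Immediately after $x$ is read, $\alpha_i+\beta_i=w(x)$. The *index* of the word is $k=\max_xw(x)\ge1$.

**Step 2. Distributing the violations.** Let $e_i$ be the $i$th unit vector. Give a letter $x$ of color $i$ the vector

$$g(x)=r(x)+(k-w(x))e_i.$$

Its coordinates are nonnegative. They sum to $k-1$ for type $A$ and to $k$ for type $B$. Form the following $kn+1$ sets, where $1\le i\le n$ and $1\le l\le k$:

$$A,\qquad X_{i,l}=\{s_i\}\cup\{a\in A:g_i(a)\ge l\}\cup\{b\in B:g_i(b)\ge k+1-l\}. \tag{3}$$

For each set, choose a point satisfying all inequalities outside it.

**Theorem 4.1.** *The algorithm produces a $(kn+1,k)$-committee. For $q>nt$, the system has a $(q,t)$-committee if and only if $t\ge k(q-nt)$. In particular, $\delta(J)=k/(kn+1)$, and the smallest committee with $q>nt$ has $kn+1$ members.*

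**Proof. Correctness.** Let $i=i(a,b)$. Suppose that reading the earlier of the two letters assigns the value $\sigma$ to its counter. Then the earlier letter has $g_i=k-\sigma$, and the later one has $g_i\ge r_i\ge\sigma$. Hence $g_i(a)+g_i(b)\ge k$, and every $X_{i,l}$ contains $a$ or $b$.

By Lemma 3.1 and (W1), the complements of all sets (3) are consistent. By the coordinate sums of $g$, each inequality lies in at most $k$ of these sets.

**Sufficiency.** By Lemma 3.1 and (W3), deleting $s_i$ and all letters of color $i$ leaves a consistent subsystem. This gives an $(n,1)$-committee. Put $d=q-nt$. If $t\ge kd$, take $d$ copies of the $(kn+1,k)$-committee and $t-kd$ copies of the $(n,1)$-committee.

**Necessity.** Take the numbers (2). We claim that throughout Step 1, all unread letters satisfy

$$p_j(a)\ge d\alpha_j,\qquad p_j(b)\ge d\beta_j\qquad(1\le j\le n).$$

This is true initially. When a letter $a$ of color $i$ is read, (2) gives

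$$p_i(a)\le t-d\Big(1+\sum_{j\ne i}\alpha_j\Big).$$

Every later $b$ has $i(a,b)=i$. So $p_i(b)\ge t-p_i(a)\ge d\beta_i$ for the new value of $\beta_i$. The argument for a letter of type $B$ is the same, without the summand $1$.

The claim and (2) give $t\ge d\,w(x)$ for every letter $x$, and hence $t\ge kd$. This inequality is equivalent to $t/q\ge k/(kn+1)$. It also implies $q=nt+d\ge kn+1$. ∎

**Corollary 4.1.** *Let $q>nt$ and $k=\lfloor t/(q-nt)\rfloor$. A homogeneous system has a $(q,t)$-committee if and only if $\delta\le k/(kn+1)$.*

**Proof.** Both conditions imply $\delta<1/n$, and both hold for consistent systems. Otherwise apply Theorems 3.2 and 4.1. ∎

### Committees of exponential size

**Proposition 4.1.** *Every finite sequence of colored letters of types $A$ and $B$, with at least one of type $A$, is a word of an $n$-consistent homogeneous system.*

**Proof.** Put $\sigma=x_1+\dots+x_n$, and let $s_i$ be the inequality $x_i>0$. To the letter in position $p\ge1$, of color $i$, assign $x_i>3^p\sigma$ if its type is $A$, and $x_i>-3^p\sigma$ if its type is $B$. Give $s_i$ color $i$.

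A subsystem missing a color has a solution with $\sigma=0$. If all colors occur, then $\sigma=0$ is impossible, and we may assume $\sigma=\pm1$. For this $\sigma$, let $L_i$ be the largest lower bound imposed on $x_i$. A solution exists exactly when $\sum L_i<\sigma$. The nonzero $|L_i|$ are distinct powers $3^p$, so this condition means:

(∗) either the $L_i$ of largest absolute value is negative, or all $L_i$ vanish and $\sigma=1$.

For $n$ inequalities of distinct colors, a suitable sign of $\sigma$ ensures (∗). This proves $n$-consistency. Property (W1) also follows directly from (∗).

For (W2), consider a consistent subsystem omitting two elements of $S$. If a color is missing, add one of these elements having a different color. If all colors occur, add one whose color differs from that of the dominant $L_i$, or either one if all $L_i$ vanish. Consistency is preserved, so the subsystem was not maximal.

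For (W3), consider $S-s_i$ together with two letters of different types, the earlier of color $i$. For either $\sigma$, exactly one of the two letters imposes a positive bound. If it is the later letter, that bound dominates. If it is the earlier one, all $L_j\ge0$ and $L_i>0$. In both cases (∗) fails. ∎

**Proof of Theorem 4.** Let $n=3$. With subscripts denoting colors, apply Proposition 4.1 to

$$(A_1A_2A_3B_1B_2B_3)^l\,A_1.$$

The system has $6l+4$ inequalities. One block of six letters changes $\alpha=(u,u,u)$ into $(4u+2,4u+2,4u+2)$. After $l$ blocks, $u=2(4^l-1)/3$. The largest value of $w$ occurs at the last letter, so $k=1+3u=2\cdot4^l-1$. By Theorem 4.1, the smallest committee with $q>3t$ has $3k+1=6\cdot4^l-2$ members. ∎

## 5. EXISTENCE CRITERIA

### Homogeneous systems

Let $U$ be homogeneous, inconsistent and $n$-consistent. Two distinct inequalities are *twins in $U$* if no circuit of $U$ contains both. By Proposition 2.1(a), replacing an element of a circuit by its twin gives a circuit. It follows that being equal or twins is an equivalence relation.

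Call an inconsistent subsystem *reduced* if it has no twins. One representative from each class of $U$ gives a reduced subsystem, since in any circuit all elements can be replaced by their representatives.

**Lemma 5.1.** *A reduced system with $\delta\le k/(kn+1)$ has at most $n+2k-1$ inequalities.*

**Proof.** By Theorems 3.2 and 4.1, we may assume that the system has a word of index exactly $k$. Let it have $L$ letters. We must show that $L\le2k-1$, which is clear for $L=1$. For $L\ge2$, give the last letter $x$ the color of the preceding letter $x'$. This affects neither (W3) nor the index.

A circuit meets all $kn+1$ sets (3), and each inequality lies in at most $k$ of them. So two inequalities lying in exactly the same sets would be twins. Hence letters of the same type have distinct vectors $g$, and no $b\in B$ has $g(b)=ke_i$.

It follows that each letter strictly increases the counter it sets. Indeed, suppose that a letter $y$ of color $i$ does not. If the counter was last set by a letter $y'$, then monotonicity gives $r_j(y)=r_j(y')$ for all $j\ne i$, so $g(y)=g(y')$. If the counter was never set, its value stays $0$, so $y\in B$ and $g(y)=ke_i$. Both cases are excluded.

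In particular, $x'$ and $x$ have different types. Just before $x$ is read,

$$L\le1+\sum_j\alpha_j+\sum_j\beta_j=w(x')+w(x).$$

For their common color $i$, reading $x$ strictly raises $\alpha_i+\beta_i$ from $w(x')$ to $w(x)$. So $w(x')<w(x)\le k$, and $L\le2k-1$. ∎

**Theorem 5.1.** *If $q>nt$ and $k=\lfloor t/(q-nt)\rfloor$, then $H_0(n,q,t)=n+2k+1$.*

**Proof.** Example 1 and Corollary 4.1 give the lower bound.

For the upper bound, let $J$ be inconsistent, and let all its subsystems of size at most $n+2k+1$ have $(q,t)$-committees. Then $J$ is $n$-consistent. Among its reduced subsystems of size at most $n+2k+1$, which include the circuits, let $\nu$ be the largest size. By Corollary 4.1 and Lemma 5.1, $\nu\le n+2k-1$.

Let $U$ be any reduced subsystem of size $\nu$. For $x,y\notin U$, the system $U+x+y$ has exactly $\nu$ classes, by the maximality of $\nu$. Each class contains one element of $U$. The same holds for $U+x$.

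Let $\pi_U(x)\in U$ be the twin of $x$ in $U+x$, and put $\pi_U(u)=u$ for $u\in U$. Twins remain twins in an inconsistent subsystem containing both. Therefore the classes of $U+x+y$ are the fibers of $\pi_U$ restricted to it.

Consequently, $U'=U-\pi_U(x)+x$ is reduced of size $\nu$, and $\pi_{U'}$ has the same fibers on $J$ as $\pi_U$. Fix $U$, and call a set with exactly one element in each fiber a *transversal*. Every transversal is reached from $U$ by such replacements. By induction, it is reduced and defines the same fibers, and $\pi_U$ maps its circuits to circuits of $U$.

Suppose that a circuit lies in a transversal $U'$, and an exchange introduces $x\notin U'$. The new circuit lies in $U'+x$ and cannot contain both $x$ and its twin. So it too lies in a transversal. By Proposition 2.1(b), every circuit of $J$ lies in a transversal, and is therefore mapped onto a circuit of $U$.

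Thus $\pi_U^{-1}(T)$ is consistent whenever $T\subset U$ is consistent. Take a $(q,t)$-committee of $U$. Replace each member, satisfying a subsystem $T$ of $U$, by a solution of $\pi_U^{-1}(T)$. The result is a $(q,t)$-committee of $J$. ∎

### Systems with arbitrary constant terms

**Theorem 5.2.** *For any system* (1), *the following are equivalent.*

(a) *There is an $(n+1,1)$-committee.*

(b) *$\delta<2/(2n+1)$.*

(c) *Every list of $2n+1$ inequalities, repetitions allowed, becomes consistent after one suitable entry is deleted.*

As in [1], the proof combines two determining sets with one further inequality. We obtain the determining sets from the walls of a cone, in the way that flips are obtained from the secondary fan [9, Chapter 5].

**Proof.** Clearly (a) implies (b). Under (b), the members of an optimal committee violate fewer than two entries of the list on average. This gives (c).

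Assume (c), and let $J$ be inconsistent. Listing each of $n$ given inequalities at least twice shows that $J$ is $n$-consistent. Choose $\eta>0$ so small that the system $(c_j,x)\ge b_j+\eta$ has the same consistent subsystems. Put $v_j=(c_j,b_j+\eta)$ and $\omega=(0,\dots,0,1)$, and write $\operatorname{cone}U$ for the cone generated by the $v_j$, $j\in U$.

By Farkas's lemma, $U$ is inconsistent exactly when $\omega\in\operatorname{cone}U$. By Carathéodory's theorem and $n$-consistency, the vectors of a circuit form a basis of $\mathbb R^{n+1}$ in which $\omega$ has positive coordinates. Hence

$$\Gamma=\bigcap_{C\text{ a circuit}}\operatorname{cone}C$$

is a pointed polyhedral cone with $\omega$ in its interior. It has at least $n+1$ facets.

For a facet $F$, let $\varphi$ be the linear functional that vanishes on $F$ and has $\varphi(\omega)=1$. Put $V_F=\{j:\varphi(v_j)>0\}$. Then $J\setminus V_F$ is consistent. It suffices to show that the sets $V_F$ are pairwise disjoint.

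There is a circuit $C=S+i$ with $F\subset\operatorname{cone}S$. We claim that $S+j$ is a circuit for each $j\in V_F$. For $j\ne i$, write $v_j=\sum_{s\in C}\lambda_sv_s$, so that $\lambda_i>0$. The ratio test of the simplex method gives a circuit $C-s+j$ with $\lambda_s>0$. A point $f$ in the relative interior of $F$ has positive coordinates on $S$ and zero coordinate at $i$. If $s\ne i$, its coordinate at $i$ in the new basis is $-\lambda_if_s/\lambda_s<0$, contrary to $f\in\Gamma$. So $s=i$, as claimed.

Now let $j\in V_F\cap V_{F'}$, and let $S',\varphi'$ correspond to $F'$. Apply (c) to the list $S,S',j$. Both $S+j$ and $S'+j$ are circuits, so the deleted entry is $j$, and $S\cup S'$ is consistent. By the claim, $\varphi'(v_s)\le0$ for $s\in S$, and $\varphi(v_s)\le0$ for $s\in S'$.

Write $\omega=y_jv_j+\sum_{s\in S}y_sv_s$ with positive coefficients. Then

$$y_j\varphi(v_j)=1\le y_j\varphi'(v_j),$$

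with equality only if $\varphi'$ vanishes on $\operatorname{cone}S$. By symmetry, $\varphi'(v_j)\le\varphi(v_j)$. Equality therefore holds, so $\varphi=\varphi'$ and $F=F'$. ∎

**Example 2.** We show that $2n+1$ cannot be lowered. Start with an $n$-simplex with facets $0,1,\dots,n$. For $l=1,\dots,n+1$ in turn, cut off the vertex lying on the facets $0,l+1,\dots,l+n-1$, and number the new facet $l+n$. Then send facet $0$ to infinity by a projective transformation. We obtain a simple polyhedron with facets $1,\dots,2n+1$. Its vertices correspond to the *windows*

$$\{l,\dots,l+n-1\},\qquad l=1,\dots,n+2.$$

In slack coordinates, this polyhedron is $\{y\ge0:\sum y_jv_j=\omega\}$, with $v_j,\omega\in\mathbb R^{n+1}$. It has several vertices, so $\omega\ne0$. Choose coordinates with $\omega=(0,\dots,0,1)$, and write $v_j=(c_j,b_j)$.

By Farkas's lemma, for small $\eta>0$ the minimal inconsistent subsystems of $(c_j,x)>b_j-\eta$ are exactly the complements of the windows. Each index occurs in one of these subsystems, so $c_j\ne0$. Each index also lies in a window. Hence deleting one inequality never restores consistency, and by Theorem 5.2 there is no $(n+1,1)$-committee.

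Join $j$ to $j\pm n$ modulo $2n+1$. This gives a cycle of length $2n+1$. No edge of the cycle lies in a window, so deleting both ends of an edge restores consistency. For a fixed $j$, partition the other indices into the two neighbors of $j$, taken singly, and $n-1$ edges. Deleting any one of these $n+1$ disjoint sets from $J-j$ leaves a consistent system. Thus every proper subsystem has an $(n+1,1)$-committee.

## 6. SYSTEMS ON TWO CONCENTRIC POLYGONS

Let $M\ge15$ and $N>2M$ be integers. Put

$$\gamma=\frac\pi N,\qquad \theta_0=\Big(M-\frac12\Big)\gamma,\qquad R=\frac1{\cos\theta_0},\qquad u_s=(\cos2s\gamma,\ \sin2s\gamma).$$

Consider the homogeneous system in $(x,z)\in\mathbb R^2\times\mathbb R$

$$(u_s,x)>z\ \ \text{(outer inequalities)},\qquad (u_s,x)<Rz\ \ \text{(inner inequalities)},\qquad s\in\mathbb Z_N. \tag{4}$$

It describes the separation of the regular polygon $\{u_s\}$ from the smaller polygon $\{u_s/R\}$.

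**Lemma 6.1.** *Let $\kappa=1-M/N$. If a point violates $a$ inner and $b$ outer inequalities, then $b+\kappa a\ge N-M$.*

The proof is given in the Appendix.

**Theorem 6.1.** *The dissent of system* (4) *is $(N-M)/(2N-M)$.*

**Proof.** Summing Lemma 6.1 over a $(q,t)$-committee gives

$$q(N-M)\le tN(1+\kappa)=t(2N-M).$$

Conversely, fix $\theta$ with $(M-1)\gamma<\theta<\theta_0$. A point $(x,1)$ with $|x|=1/\cos\theta$ satisfies all inner inequalities. If $x$ points to the middle of $M$ consecutive vectors $u_s$, it also satisfies their $M$ outer inequalities. Take the $N$ points of this form, and add $N-M$ copies of $(0,-1)$, which violates only inner inequalities. This is a $(2N-M,N-M)$-committee. ∎

**Theorem 6.2.** *Let $2t<q\le3t$. For every $h$, some system* (4) *has no $(q,t)$-committee, although all its subsystems of at most $h$ inequalities have one.*

**Proof.** Put $\lambda=(q-2t)/(q-t)\in(0,1/2]$. Choose $M\ge15$ and $N$ such that $M/N<\lambda$ and

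$$\eta=(q-t)\Big(\lambda-\frac{M-1}N\Big)<\frac1h.$$

By Theorem 6.1, $\delta>(1-\lambda)/(2-\lambda)=t/q$. So the whole system has no $(q,t)$-committee.

Let $\theta=(M-1)\gamma$. Take $t$ copies of $(0,-1)$, and $q-t$ points $(x,1)$ equally spaced on the circle $|x|=1/\cos\theta$. Rotate the circle uniformly at random. Each inner inequality is violated exactly $t$ times.

An outer inequality holds on an open arc whose length is $q-2t-\eta$ times the spacing of the points. With probability $1-\eta$, this arc contains $q-2t$ of them, and the inequality is then violated exactly $t$ times. Since $h\eta<1$, any $h$ given inequalities are served by a common rotation. ∎

**Proof of Theorem 1.** By Theorems 3.2 and 4.1, a dissent below $1/n$ has the form $k/(kn+1)$. Consistent systems and Example 1 realize all these values.

In $\mathbb R^3$, Theorem 6.1 realizes every rational value of $1/\delta$ in $(2,3)$. Two opposite inequalities give $1/\delta=2$, and the plane triangle of Example 1 gives $1/\delta=3$. At most $n-3$ suspensions, followed by adding unused unknowns, realize every rational value of $1/\delta$ in $[2,n]$. ∎

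**Proof of Theorem 2.** The case $q>nt$ is Theorem 5.1. If $2t<q\le nt$, write $q=q_0+it$ with $2t<q_0\le3t$ and $0\le i\le n-3$. Take the systems of Theorem 6.2 for $(q_0,t)$, suspend them $i$ times, and add unused unknowns. Proposition 2.2 gives $H_0=\infty$. ∎

**Proof of Theorem 3.** For $q>(n+1)t$, a $(q,t)$-committee makes every $n+1$ inequalities consistent. Its existence is therefore equivalent to consistency, and the assertion is Helly's theorem.

For $(n+\frac12)t<q\le(n+1)t$, a $(q,t)$-committee implies $\delta<2/(2n+1)$. By Theorem 5.2, there is then an $(n+1,1)$-committee. Conversely, any $q$ members of $t$ copies of an $(n+1,1)$-committee form a $(q,t)$-committee. So Theorem 5.2 and Example 2 give $H=2n+1$.

The last case follows from $H\ge H_0$. ∎

## 7. CONCLUSIONS

For homogeneous systems, criteria of the kind found in [1] extend exactly to majorities greater than $1-1/n$. In that range, every MCS of an inconsistent system with such a committee is marked, and a single integer determines both the dissent and the smallest committee. For majorities in $(1/2,\,1-1/n]$, every rational value is optimal for some system, and no test on subsystems of bounded size exists.

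For arbitrary constant terms, the five-inequality criterion extends to $(n+1,1)$-committees with the sharp number $2n+1$. The range $nt<q\le(n+\frac12)t$ for such systems is not settled here.

## APPENDIX: PROOF OF LEMMA 6.1

If $z\le0$, then $Rz\le z$, so for each $s$ at least one of the two inequalities (4) is violated. Hence $a+b\ge N$ and $b+\kappa a\ge\kappa N=N-M$.

Now let $z=1$, and let the point satisfy $j=N-b$ outer inequalities. We must show that $\kappa a\ge j-M$, so assume $j\ge M+1$. Write $|x|=1/\cos\theta$ with $0<\theta<\pi/2$. The $j$ corresponding vectors $u_s$ lie in an open arc of length $2\theta$. Hence $\theta>(j-1)\gamma\ge M\gamma$, and

$$j-M<\frac{\theta-(M-1)\gamma}{\gamma}.$$

The violated inner inequalities correspond to a closed arc of length $2\psi$, where

$$\psi=\psi(\theta)=\arccos\frac{\cos\theta}{\cos\theta_0}.$$

So $a\ge\lfloor\psi/\gamma\rfloor>\psi/\gamma-1$. It suffices to prove that

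$$\kappa\,(\psi(\theta)-\gamma)\ge\theta-(M-1)\gamma\qquad\text{for } M\gamma\le\theta\le\pi/2. \tag{5}$$

The derivative $\psi'(\theta)=\sin\theta/\sqrt{\sin^2\theta-\sin^2\theta_0}$ is decreasing. Thus $\psi$ is concave, and (5) needs checking only at the endpoints.

At $\theta=\pi/2$ we have $\psi=\pi/2=N\gamma/2$. Then (5) becomes $M/2\ge1+\kappa$, which is true.

At $\theta=M\gamma=\theta_0+\gamma/2$, use $\tan\theta_0\ge\theta_0$, $\sin(\gamma/2)\ge\gamma/\pi$ and $M\ge15$ to obtain

$$\cos\psi=\cos\frac\gamma2-\tan\theta_0\,\sin\frac\gamma2\le1-\frac{(M-\frac12)\gamma^2}{\pi}\le1-\frac92\gamma^2\le\cos3\gamma.$$

Hence $\psi\ge3\gamma$. Since $\kappa>1/2$, the left side of (5) is at least $\gamma$, which is the value of the right side. ∎
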